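\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline F}
\newcommand{\PP}{\mathbb P}
\newcommand{\eqdef}{\triangleq}
\newcommand{\bch}{\mathrm{BCH}}
\newcommand{\bfa}{\bm a}
\newcommand{\bfb}{\bm b}
\newcommand{\bfc}{\bm c}
\newcommand{\bfs}{\bm s}
\newcommand{\bfv}{\bm v}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
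\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\hgt}{ht}

\title[The second generalized covering radius of Goppa codes]
{The Second Generalized Covering Radius of Long Irreducible Binary
Goppa Codes with Full Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B75, 11T71, 11G20}
\keywords{generalized covering radius, Goppa codes, BCH codes,
algebraic curves over finite fields}

\begin{document}

\begin{abstract}
For large \(m\), the binary primitive \(e\)-error-correcting BCH code of
length \(2^m-1\) has second generalized covering radius \(3e-1\).  We show
that a code with the same redundancy and designed distance can do better.
If \(g\) is irreducible of degree \(e\geq3\) over \(\F_{2^m}\) and
\(2^{m/2}\geq2e(e-1)(e!)^2\), then the binary Goppa code \(\Gamma(g)\) of
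length \(2^m\) has \(R_2(\Gamma(g))=3e-2\).  For three errors and
\(m\geq18\) the radius is thus seven, against eight for the BCH code.  We
also prove that seven is optimal among all binary codes, linear or not, of
that length and size.
\end{abstract}

\maketitle

\section{Introduction}

A code has small covering radius if every word can be turned into a
codeword by changing few coordinates.  The generalized covering radii of
Elimelech, Firer, and Schwartz~\cite{EFS} ask the same for several words
at once, with one set of coordinates serving all of them.

\begin{definition}
Let \(\cC\subseteq\F_2^n\) be nonempty.  Its \(t\)-th generalized covering
radius \(R_t(\cC)\) is the least \(r\) such that, for all
\(\bfv_1,\ldots,\bfv_t\in\F_2^n\), some \(\bfc_1,\ldots,\bfc_t\in\cC\)
satisfy
\[
 \bigl|\supp(\bfv_1+\bfc_1)\cup\cdots\cup\supp(\bfv_t+\bfc_t)\bigr|\leq r.
\]
\end{definition}

For a linear code, \(R_2(\cC)\) is the least \(r\) such that any two
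syndromes lie in the span of at most \(r\) parity-check columns.

The second radius of long BCH codes is known.  Write \(\bch(e,m)\) for the
binary primitive narrow-sense BCH code of length \(2^m-1\) and designed
distance \(2e+1\); for large \(m\) its redundancy is \(em\).  Yohananov and
Schwartz~\cite{YS} settled \(e=2\) and proved the lower bound \(3e-1\).
After a partial result of \"Ozbudak and \"Ozt\"urk~\cite{OO}, Essayag and
Zabokritskiy~\cite{EZ} showed that
\[
        R_2(\bch(3,m))=8\qquad(m\geq5).
\]
For fixed \(e\) and large \(m\), Belinsky and Zabokritskiy~\cite{BZ}
confined the radius to \(\{3e-1,3e\}\) and determined it in many cases, and
Xiong, Yip, and Zullo~\cite{XYZ} proved that it equals \(3e-1\).  Higher
orders are studied in~\cite{BZ,XY,XYZ}, and Melas codes in~\cite{LX}.

These values cannot be improved for BCH codes, but one may ask whether they
are forced by the redundancy and the error-correcting capability.  The
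proof in~\cite{EZ} suggests where to look.  Its critical case is a plane of
syndromes whose three nonzero elements have coset weight five, and it shows
that for \(m\geq8\) every such plane has zero first coordinate.  These
planes therefore come from the Hamming code containing \(\bch(3,m)\).  An
irreducible Goppa code has no comparable supercode built into its
definition.

Let \(g\in\F_{2^m}[z]\) be monic of degree \(e\), and let
\(L\subseteq\F_{2^m}\) contain no root of \(g\).  Identifying binary words
with their supports, put
\[
 \Gamma(L,g^2)\eqdef
 \Bigl\{E\subseteq L:\ \sum_{x\in E}\frac1{z+x}\equiv0\pmod{g^2}\Bigr\}.
\]
Every binary Goppa code has this form.  The minimum distance is at least
\(2e+1\), the redundancy is at most \(em\), and for squarefree \(g\) the
modulus \(g^2\) may be replaced by \(g\); see~\cite[Chapter~12]{MS}.  Taking
\(g=z^e\) and \(L=\F_{2^m}^*\) gives \(\bch(e,m)\) up to a permutation.  For
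irreducible \(g\) of degree at least two, we write \(\Gamma(g)\) for the code
with full support \(L=\F_{2^m}\).  The ordinary covering radius of Goppa
codes is studied in~\cite{BS,LL,MM}.  We know of no earlier determination of
a higher radius of \(\Gamma(g)\).

\begin{theorem}
\label{thm:main}
Let \(g\in\F_{2^m}[z]\) be monic and irreducible of degree \(e\geq3\), and
suppose that
\begin{equation}
\label{eq:size}
        2^{m/2}\geq2e(e-1)(e!)^2 .
\end{equation}
Then \(\Gamma(g)\) has redundancy \(em\), and
\[
        R_2(\Gamma(g))=3e-2.
\]
\end{theorem}

For \(e=3,4,5\), condition~\eqref{eq:size} reads \(m\geq18,28,39\),
respectively.  Two lower bounds limit any further improvement.

\begin{theorem}
\label{thm:all-codes}
Let \(m\geq5\).  Every binary code \(\cC\), linear or not, of length
\(n\leq2^m\) and size at most \(2^{n-3m}\) has \(R_2(\cC)\geq7\).
\end{theorem}

\begin{theorem}
\label{thm:all-goppa}
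Let \(g\in\F_{2^m}[z]\) be any monic polynomial of degree \(e\geq3\), and
suppose that \(\Gamma(L,g^2)\) has redundancy \(em\).  Then its second
generalized covering radius is at least \(3e-2\), and at least \(3e-1\) if
\(L\neq\F_{2^m}\).
\end{theorem}

Thus, for \(m\geq18\), the least second radius of a triple-error-correcting
code of length \(2^m\) and redundancy \(3m\) is exactly seven.  For large
\(m\), the sphere-covering bound of~\cite{EFS} gives only six.  Note that
\(\Gamma(g)\) is one coordinate longer than the BCH code.  By
Theorem~\ref{thm:all-goppa}, this is unavoidable among Goppa codes of
designed distance \(2e+1\) and redundancy \(em\).

The main work is the upper bound in Theorem~\ref{thm:main}.  We use
splitting fields of locator polynomials, as Vl\u{a}du\c{t} and
Skorobogatov~\cite{VS} and Cohen~\cite{Cohen} did for the ordinary radius.
From~\cite{BZ,EZ,XYZ,YS} we take the idea of completing a common set of
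columns separately for each syndrome, and from~\cite{BZ,EZ} the use of sign
characters to compare two completions.  Those papers share \(e-1\) columns
and add \(e\) for each syndrome.  For most planes we show that \(e-2\)
shared columns suffice.  This is impossible when two syndromes of the plane
each come from a pair of conjugate locators in \(\F_{2^{2m}}\), because both
then have coset weight at least \(2e-1\).  Such planes need other
constructions.  For three errors we use a cover of a genus-one curve, and
the irreducibility of \(g\) rules out its degenerations.  No step uses a
computer.

Section~\ref{sec:prelim} reduces the upper bound to two kinds of planes,
which are treated in Sections~\ref{sec:core} and~\ref{sec:pairs}.
Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:end} assembles the main theorem.  The local calculations
for three errors are in Appendix~\ref{sec:appendix}.

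\section{Preliminaries and the structural reduction}
\label{sec:prelim}

Put \(q\eqdef2^m\) and \(F\eqdef\F_q\), and let \(\Fb\) be an algebraic
closure of \(F\).  Except in Section~\ref{sec:lower}, we assume the
hypotheses of Theorem~\ref{thm:main}.  The letter \(\alpha\) always denotes
a root of \(g\).

The parity-check column with \emph{locator} \(x\in F\) is
\[
        h(x)\eqdef(z+x)^{-1}\in F[z]/(g).
\]
We call every element of the field \(F[z]/(g)\) a syndrome;
Lemma~\ref{lem:one} will show that each is a sum of columns.  A set of
locators \emph{represents} the sum of its columns.  As in~\cite{EZ}, the
coset weight \(\ell(\bfs)\) is the least size of a set representing
\(\bfs\), and \(d_2(\bfa,\bfb)\) is the least number of columns whose binary
span contains \(\bfa\) and \(\bfb\).  It depends only on the span of
\(\bfa\) and \(\bfb\).  A \emph{plane} is a two-dimensional binary space of
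syndromes, and \(R_2\) is the maximum of \(d_2\) over all planes.

\subsection{Locator polynomials}

For \(\sigma\in F[z]\) prime to \(g\), put
\[
        [\sigma]\eqdef\sigma'/\sigma\bmod g.
\]
Then \([\sigma\tau]=[\sigma]+[\tau]\) and \([z+x]=h(x)\).  If
\(\sigma\neq0\) splits over \(F\), its roots of odd multiplicity represent
\([\sigma]\).  Repeated roots and drops in degree are therefore harmless.
Every derivative is a square in \(\Fb[z]\), so for \(\sigma\in\Fb[z]\) we
have
\begin{equation}
\label{eq:distance}
 g\mid\sigma'
 \ \Longrightarrow\
 g^2\mid\sigma'
 \ \Longrightarrow\
 \sigma\text{ is a square or }\deg\sigma\geq2e+1.
\end{equation}

Consider the solutions of the key equation used in Patterson's
decoder~\cite{Patterson}:
\[
 M_{\bfs}\eqdef\{\sigma\in\Fb[z]:\sigma'\equiv\bfs\sigma\pmod g\},
 \qquad
 V_{\bfs}(n)\eqdef\{\sigma\in M_{\bfs}:\deg\sigma\leq n\}.
\]
The space \(V_{\bfs}(n)\) is cut out by \(e\) linear equations over \(F\).
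When convenient, we view its elements as binary forms of degree \(n\), so
that a drop in degree is a root at \(\infty\).  The following facts are
immediate.  The space \(M_{\bfs}\) is stable under multiplication by
squares.  For \(X\in F[z]\) prime to \(g\),
\begin{equation}
\label{eq:shift}
        \sigma\in M_{\bfs+[X]}\iff\sigma X\in M_{\bfs}.
\end{equation}
If \(\sigma,\tau\in M_{\bfs}\), then \(g\mid(\sigma\tau)'\).  Finally, an
element of \(M_{\bfs}\) vanishing at \(\alpha\) is divisible by
\((z+\alpha)^2\), and hence by \(g^2\) if its coefficients lie in \(F\).

\begin{lemma}[The locator polynomial and its pencil]
\label{lem:locator}
Every syndrome is \(\bfs=[P_{\bfs}]\) for a unique monic squarefree
\(P=P_{\bfs}\in F[z]\) that is prime to \(g\) and has degree at most \(e\).
Put \(w(\bfs)\eqdef\deg P_{\bfs}\).
\begin{enumerate}
\item If \(w(\bfs)\geq e-1\), then \(V_{\bfs}(e)=\Fb P\), and so
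\(\dim V_{\bfs}(e+2)\leq3\).
\item If \(w(\bfs)=e\), then \(V_{\bfs}(e+1)\) has a basis \(P,Q\) with
\(Q\in F[z]\) monic of degree \(e+1\).  For any such \(Q\) one has
\((PQ)'=g^2\), and the map \(\varphi_{\bfs}\eqdef Q/P\) is separable, has
degree \(e+1\), and is ramified exactly at the roots of \(g\).
\end{enumerate}
\end{lemma}

\begin{proof}
Take a monic \(P\in M_{\bfs}\cap F[z]\) of least degree.  Counting equations
gives \(\deg P\leq e\).  Thus \(g^2\nmid P\), so \(P\) is prime to \(g\), and
by minimality it is squarefree.  For \(\sigma\in V_{\bfs}(e)\), the product
\(\sigma P\) is a square by~\eqref{eq:distance}, so \(\sigma\) is a square
times \(P\).  This proves uniqueness and~(1).

In~(2), the basis exists because \(\dim V_{\bfs}(e+1)\geq2\).  The
derivative \((PQ)'\) is monic of degree \(2e\) and divisible by \(g^2\), so
it equals \(g^2\).  Hence \(P\) and \(Q\) are coprime and
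\(\varphi_{\bfs}'=g^2/P^2\).  All poles of \(\varphi_{\bfs}\), including
\(\infty\), are simple.
\end{proof}

The fibers of \(\varphi_{\bfs}\) are the zero divisors of the nonzero forms
in \(V_{\bfs}(e+1)\).  If a fiber lies in \(\PP^1(F)\), it consists of
\(e+1\) distinct points, and its finite points represent \(\bfs\).

\begin{definition}
A syndrome \(\bfs\) is \emph{simple} if \(w(\bfs)=e\) and no nonzero element
of \(V_{\bfs}(e+1)\) vanishes at two distinct roots of \(g\), or to order at
least three at one of them.  Equivalently, the roots of \(g\) have
ramification index two and lie in distinct fibers of \(\varphi_{\bfs}\).
\end{definition}

\begin{lemma}[Reaching a simple syndrome]
\label{lem:simple}
Let \(\bfs\) be a syndrome, and let \(x\) range over the elements of \(F\)
with \(P_{\bfs}(x)\neq0\).
\begin{enumerate}
\item One has \(w(\bfs+h(x))=\min\{w(\bfs)+1,e\}\).
\item If \(w(\bfs)\geq e-1\), then \(\bfs+h(x)\) is simple for all but at
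most \(\lfloor e/2\rfloor+1\) of these \(x\).
\item If \(e=3\) and \(w(\bfs)=3\), then \(\bfs\) is simple.
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(P=P_{\bfs}\).  If \(w(\bfs)<e\), then \((z+x)P\) is the locator
polynomial of \(\bfs+h(x)\).  If \(w(\bfs)=e\), a nonzero
\(\sigma\in V_{\bfs+h(x)}(e-1)\) would give
\((z+x)\sigma\in V_{\bfs}(e)=\Fb P\), contrary to \(P(x)\neq0\).  This
proves~(1).

For~(2), fix \(\alpha\) and put \(V\eqdef V_{\bfs}(e+2)\).  Suppose that
\(\bfs+h(x)\) is not simple.  By~\eqref{eq:shift} and Frobenius conjugation,
some nonzero element of \(V\) vanishes at \(x\) and is divisible by one of
\[
 J_0\eqdef(z+\alpha)^3,\qquad
 J_i\eqdef(z+\alpha)(z+\alpha^{q^i})\quad(1\leq i\leq e/2).
\]
It suffices to show that no \(J_i\) occurs for two values \(x\neq y\).  The
space \(V\) has dimension at most three and contains
\(\langle P,z^2P\rangle\).  No nonzero element of this subspace is divisible
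by \(J_i\), and none vanishes at both \(x\) and \(y\).  Each of these two
conditions therefore defines at most a line in \(V\).  If \(J_i\) occurred
for both \(x\) and \(y\), the two lines would exist and coincide.  The second
is defined over \(F\), so its generator would be divisible by \(g^2\).  This
is impossible, since \(e+2<2e\).

For~(3), the pencil \(V_{\bfs}(4)\) contains no nonzero square: such a form
is nonzero at some root of \(g\), and the key equation there would give
\(\bfs=0\).  If \(\bfs\) is not simple, the pencil therefore contains a form
with a zero of order exactly three at one root of \(g\).  By conjugation it
contains such a form for each root.  Move the roots to \(0,\infty,1\) by a
linear change of the homogeneous variables.  The three forms become
\[
 z^3(k_1z+l_1),\qquad k_2z+l_2,\qquad (z+1)^3(k_3z+l_3),
 \qquad k_3\neq l_3.
\]
The first two span the pencil and have no \(z^2\) term, whereas the third
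has \(z^2\)-coefficient \(k_3+l_3\neq0\).
\end{proof}

\subsection{Splitting covers}

A function field over \(F\) is \emph{regular} if its full constant field is
\(F\).  The height of a nonzero polynomial \(f=\sum_jf_jz^j\) over a function
field is \(\hgt(f)\eqdef-\sum_v\deg(v)\min_jv(f_j)\), summed over all places.
By Gauss's lemma, heights add under multiplication.

\begin{lemma}[A genus bound]
\label{lem:genus}
Let \(\cK\) be a function field over \(F\) of genus \(\gamma_0\).  Let \(\cL\)
be generated over \(\cK\) by all roots of finitely many separable
polynomials \(f_i\in\cK[z]\).  If \(\cL\) is regular, then its genus
\(\gamma\) satisfies
\[
 2\gamma-2\leq[\cL:\cK]
 \Bigl(2\gamma_0-2+\sum_i(\deg f_i-1)\hgt(f_i)\Bigr),
\]
and \(\cL\) has at least \(q+1-2\gamma\sqrt q\) rational places.
\end{lemma}

\begin{proof}
The last assertion is the Hasse--Weil bound.  For the first, extend the
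constants to \(\Fb\) and fix a place \(v\) of \(\cL\).  After a constant
M\"obius substitution, all roots are integral at \(v\).  Adjoin the roots
\(x_1,\ldots,x_n\) of \(f_i\) in turn.  The root \(x_j\) is a zero of the
monic integral polynomial \(\prod_{k\geq j}(z+x_k)\) over the preceding
field.  By~\cite[Theorem~3.5.10]{Stichtenoth} and transitivity of the
different, \(f_i\) contributes at most \(\sum_{j<k}v(x_j+x_k)\) to the
different exponent at \(v\).

Now \(v(x_j+x_k)\) is the multiplicity at \(v\) of the pullback of the
diagonal of \(\PP^1\times\PP^1\) under \((x_j,x_k)\).  This does not depend
on the substitution, and its sum over \(v\) is \(\deg x_j+\deg x_k\).  Since
\(\sum_j\deg x_j=[\cL:\cK]\hgt(f_i)\), the Riemann--Hurwitz formula gives the
bound.
\end{proof}

When \(w(\bfs)=e\), let \(\cL_{\bfs}\) be the splitting field of \(Q+tP\) over
\(F(t)\).  It is the Galois closure of the cover \(\varphi_{\bfs}\).

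\begin{lemma}[Representing one syndrome]
\label{lem:one}
\leavevmode
\begin{enumerate}
\item If \(\bfs\) is simple, then \(\cL_{\bfs}\) is regular with group
\(S_{e+1}\).  Each nontrivial inertia group is generated by the
transposition of the two roots that specialize to a root of \(g\).
\item If \(w(\bfs)=e\) and \(\cL_{\bfs}\) is regular, then \(\bfs\) is
represented by a set of exactly \(e+1\) locators, which may be chosen
disjoint from any given set of fewer than \(e\) locators.
\item Every syndrome is a sum of columns.  If \(w(\bfs)\leq2\), then
\(\ell(\bfs)\leq2e-1\).
\end{enumerate}
\end{lemma}

\begin{proof}
The description of inertia follows from simplicity.  The group over
\(\Fb(t)\) is transitive, and it is generated by its inertia groups because
\(\Fb(t)\) has no nontrivial unramified extension.  A transitive group
generated by transpositions is the full symmetric group.  The group over
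\(F(t)\) cannot be larger, which proves~(1).

In~(2), Lemma~\ref{lem:genus} gives \(2\gamma\leq(e-2)(e+1)!+2\), while
\eqref{eq:size} gives \(\sqrt q\geq e(e+1)!\geq2\gamma+1\).  So
\(\cL_{\bfs}\) has more than \(e(e+1)!\) rational places, and more than \(e\)
fibers of \(\varphi_{\bfs}\) lie in \(\PP^1(F)\).  One of them avoids
\(\infty\) and the given set.

By Lemma~\ref{lem:simple}, any syndrome becomes simple after adding
columns, and \(e-2\) columns suffice if \(w(\bfs)=2\).  A syndrome with
\(w(\bfs)\leq1\) is zero or a column.  Hence~(3) follows from~(1) and~(2).
\end{proof}

\subsection{Reduction to two kinds of planes}

\begin{lemma}[The remaining planes]
\label{lem:reduction}
If a plane is not contained in the span of \(3e-2\) columns, then it has a
basis \(\bfa,\bfb\) such that either
\begin{enumerate}
\item \(w(\bfa)\geq3\) and \(w(\bfb)\geq3\), or
\item \(P_{\bfa}\) and \(P_{\bfb}\) are distinct irreducible quadratics.
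\end{enumerate}
\end{lemma}

\begin{proof}
If no basis satisfies~(1), then some basis has \(w(\bfa),w(\bfb)\leq2\).
If moreover \(P_{\bfa}\) or \(P_{\bfb}\) splits over \(F\), then
Lemma~\ref{lem:one}(3) gives \(d_2(\bfa,\bfb)\leq2+(2e-1)\leq3e-2\).
\end{proof}

\section{Planes covered with \texorpdfstring{\(e-2\)}{e-2} common columns}
\label{sec:core}

This section treats the first case of Lemma~\ref{lem:reduction}.  We spend
\(e-3\) common columns to make the syndromes simple and find the last common
column on a curve.

\subsection{Simultaneous splitting covers}

The \emph{sign character} of a separable polynomial over a field is the
\(\F_2\)-valued character of the absolute Galois group that records the
parity of the permutation of the roots.  For a regular function field,
\(\chi_0\) denotes the character of the quadratic constant extension.

Let \(\bfs\) be simple and let \(x\) be transcendental.  The points other
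than \(x\) in the fiber of \(\varphi_{\bfs}\) through \(x\) are the roots of
\[
 f_{\bfs}(z)\eqdef\frac{Q(z)P(x)+P(z)Q(x)}{z+x}\in F(x)[z].
\]
This polynomial has degree \(e\) and height at most \(e\), and its splitting
field is \(\cL_{\bfs}\).  By Lemma~\ref{lem:one}(1), its group over
\(\Fb(x)\) is the point stabilizer \(S_e\), and its sign character
\(\chi_{\bfs}\) is ramified exactly on
\[
 \cB_{\bfs}\eqdef
 \bigcup_{g(\alpha)=0}
 \bigl(\varphi_{\bfs}^{-1}(\varphi_{\bfs}(\alpha))\setminus\{\alpha\}\bigr)
 \subseteq\PP^1(\Fb).
\]

\begin{lemma}[One common column]
\label{lem:common}
If \(\bfa,\bfb\) are simple and \(\chi_{\bfa}+\chi_{\bfb}\neq\chi_0\), then
\(d_2(\bfa,\bfb)\leq2e+1\).
\end{lemma}

\begin{proof}
Let \(\cL\) be generated over \(F(x)\) by the roots of \(f_{\bfa}\) and
\(f_{\bfb}\).  Let \(\cA\subseteq S_e\times S_e\) be its Galois group, and let
\(\cG\) be the group over \(\Fb(x)\).  Then \(\cG\) is normal in \(\cA\) with
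cyclic quotient, and it projects onto both factors.  We claim that
\(\cG=\cA\), that is, \(\cL\) is regular.

The group \(\cN\eqdef\cA\cap(S_e\times1)\) is normal in \(S_e\), and
\(\cA=\cG\cN\).  If \(\cN\neq S_e\), then \(\cN\) is trivial, alternating, or
the Klein four group in \(S_4\).  In each case
\(\cN=[\cN,S_e]=[\cN,\cG]\subseteq\cG\), so \(\cG=\cA\).  If \(\cN=S_e\), then
\(\cA=S_e\times S_e\) and \(\cG\supseteq A_e\times A_e\).  A proper subgroup
with this property that projects onto both factors consists of the pairs of
equal parity.  That would mean \(\chi_{\bfa}+\chi_{\bfb}=\chi_0\), so the
claim holds.

Lemma~\ref{lem:genus} and~\eqref{eq:size} now give
\(2\gamma\leq2e(e-1)(e!)^2\leq\sqrt q\), so \(\cL\) has a rational place.  It
yields a fiber of \(\varphi_{\bfa}\) and a fiber of \(\varphi_{\bfb}\) that
lie in \(\PP^1(F)\) and share a point.  Their union has at most \(2e+1\)
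points.
\end{proof}

\begin{lemma}[Distinct branch loci]
\label{lem:branch}
If \(\bfa,\bfb\) are simple and \(w(\bfa+\bfb)\in\{1,2\}\), then
\(\cB_{\bfa}\neq\cB_{\bfb}\).
\end{lemma}

\begin{proof}
As a binary quadratic form, \(P_{\bfa+\bfb}=\xi\eta\) with independent linear
forms \(\xi,\eta\) over \(\Fb\).  Choose nonzero elements \(\xi A\) and
\(\eta B\) of \(V_{\bfa}(e+1)\), where \(A,B\) are forms of degree \(e\).
By~\eqref{eq:shift}, the forms \(\eta A\) and \(\xi B\) lie in
\(V_{\bfb}(e+1)\).  Neither pencil contains a nonzero multiple of
\(\xi\eta\), since \(V_{\bfa}(e-1)=V_{\bfb}(e-1)=0\).  Hence \(A\) and \(B\)
are prime to \(\xi\eta\), and
\[
 V_{\bfa}(e+1)=\langle\xi A,\eta B\rangle,\qquad
 V_{\bfb}(e+1)=\langle\eta A,\xi B\rangle.
\]
These pencils have no base points, so \(A\) and \(B\) are coprime.

Suppose that \(\cB_{\bfa}=\cB_{\bfb}\).  In each pencil, multiply the \(e\)
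forms that define the ramified fibers.  The two products have the same zero
divisor.  Therefore
\[
        N(\xi A,\eta B)=\widetilde N(\eta A,\xi B)
\]
for squarefree forms \(N=\sum_kn_kX^kY^{e-k}\) and
\(\widetilde N=\sum_k\tilde n_kX^kY^{e-k}\).  Equivalently,
\[
 \sum_{k=0}^ec_kA^kB^{e-k}=0,\qquad
 c_k\eqdef n_k\xi^k\eta^{e-k}+\tilde n_k\xi^{e-k}\eta^k.
\]
Some \(c_k\) is nonzero, since otherwise \(N\) would be a monomial of degree
\(e\geq3\).  By Gauss's lemma, \(BX+AY\) divides \(\sum_kc_kX^kY^{e-k}\).
The forms \(A,B,c_k\) all have degree \(e\), so the quotient has constant
coefficients.  Thus
\[
        c_k=r_kA+r_{k-1}B,\qquad r_k\in\Fb,\quad r_{-1}=r_e=0.
\]
The first nonzero \(c_k\) is proportional to \(A\), and the last to \(B\).
Since \(\xi\eta\mid c_k\) for \(0<k<e\), they are \(c_0\) and \(c_e\).  So
\(r_0\neq0\) and \(A,B\in\langle\xi^e,\eta^e\rangle\).  Then
\(c_1=r_1A+r_0B\) is a nonzero element of \(\langle\xi^e,\eta^e\rangle\)
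divisible by \(\xi\eta\), a contradiction.
\end{proof}

\subsection{From simple syndromes to the bound}

\begin{proposition}
\label{prop:core}
If \(\bfa\neq\bfb\) and \(w(\bfa),w(\bfb)\geq3\), then
\(d_2(\bfa,\bfb)\leq3e-2\).
\end{proposition}

\begin{proof}
Let \(\mathcal S\) be the set of \(\bfs\in\{\bfa,\bfb,\bfa+\bfb\}\) with
\(w(\bfs)\geq3\).  There is a sum \(\bfc\) of \(e-3\) columns such that
\(\bfs+\bfc\) is simple for all \(\bfs\in\mathcal S\).  For \(e=3\) this is
Lemma~\ref{lem:simple}(3).  For \(e\geq4\), apply part~(1) of that lemma
\(e-4\) times and then part~(2) once.  Each step excludes at most
\(3(e+\lfloor e/2\rfloor+1)<q\) locators.

If \(|\mathcal S|=2\), then \(\chi_{\bfa+\bfc}+\chi_{\bfb+\bfc}\) is ramified
by Lemma~\ref{lem:branch}, so it is not \(\chi_0\).  If \(|\mathcal S|=3\),
the three pairwise sums of the characters \(\chi_{\bfs+\bfc}\) add up to
zero, so they cannot all equal \(\chi_0\).  In either case
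Lemma~\ref{lem:common} applies to the translates of some basis of the plane.
Adding the columns of \(\bfc\) gives at most \((2e+1)+(e-3)=3e-2\) columns.
\end{proof}

\section{Planes spanned by two conjugate pairs}
\label{sec:pairs}

We turn to the second case of Lemma~\ref{lem:reduction}.  Write
\[
 \bfa=[P_1],\qquad\bfb=[P_2],\qquad P_i=z^2+a_iz+b_i,
\]
where \(P_1\neq P_2\) are irreducible over \(F\).  In particular
\(a_1a_2\neq0\).

\begin{lemma}[Using a short representation of the sum]
\label{lem:short}
If \(\bfa+\bfb\) is represented by a set \(E\) of exactly \(2e-3\) locators,
then \(d_2(\bfa,\bfb)\leq3e-2\).
\end{lemma}

\begin{proof}
Let \(X\) be the monic polynomial whose roots are \(e-3\) chosen elements of
\(E\).  The locator polynomial of \(\bfa+[X]\) is \(P_1X\), of degree \(e-1\).
There remain \(e>\lfloor e/2\rfloor+1\) elements of \(E\).  By
Lemma~\ref{lem:simple}(2), one of them, say \(x\), makes \(\bfa+[X]+h(x)\)
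simple.  This syndrome is a sum of \(e+1\) columns by Lemma~\ref{lem:one}.
Together with the columns of \(E\), they span both \(\bfa\) and
\(\bfa+\bfb\).
\end{proof}

\subsection{At least four errors}

\begin{proposition}
\label{prop:four}
If \(e\geq4\), then \(d_2([P_1],[P_2])\leq3e-2\).
\end{proposition}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:short}.  The syndrome
\(\bfs\eqdef\bfa+\bfb\) has locator polynomial \(P_1P_2\).  If \(e\geq5\),
Lemma~\ref{lem:simple} gives \(e-4\) distinct columns whose addition makes
\(\bfs\) simple.  Lemma~\ref{lem:one} then supplies \(e+1\) further columns
distinct from these.

If \(e=4\), it suffices by Lemma~\ref{lem:one}(2) to show that \(\cL_{\bfs}\)
is regular.  Let \(\cA\) and \(\cG\) be its groups over \(F(t)\) and
\(\Fb(t)\); both are transitive in \(S_5\).  Since \(\varphi_{\bfs}'\) has a
double zero at \(\alpha\), the ramification index there is two or three.  So
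\(\cG\) is dihedral of order \(10\), affine of order \(20\), \(A_5\), or
\(S_5\).  In each case \(\cG\) contains every even permutation that normalizes
it.  The quotient \(\cA/\cG\) is generated by a Frobenius element at the
unramified rational place \(t=\infty\).  That fiber consists of \(\infty\) and
the roots of \(P_1P_2\), so this element is a product of two transpositions.
Hence \(\cA=\cG\).
\end{proof}

\subsection{Three errors: a cover of a genus-one curve}
\label{sec:three}

Let \(e=3\), and put \(C\eqdef P_{\bfa+\bfb}\).  The product \(P_1P_2C\) is not
a square, so \(\deg C=3\) by~\eqref{eq:distance}.  By
Lemmas~\ref{lem:locator} and~\ref{lem:simple}, the syndrome \(\bfa+\bfb\) is
simple, and we may take
\begin{equation}
\label{eq:wronskian}
        \varphi_{\bfa+\bfb}=P_1P_2/C,\qquad (P_1P_2C)'=g^2.
\end{equation}
If \(C\) splits over \(F\), Lemma~\ref{lem:short} applies.  Otherwise we look
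for five-element representations of \(\bfa\) and \(\bfb\) with three common
locators.

Let \(x_1,\ldots,x_4\in\cL_{\bfa+\bfb}\) be the roots of \(P_1P_2+tC\), and put
\[
 X_1\eqdef(z+x_1)(z+x_2),\qquad
 X_2\eqdef(z+x_3)(z+x_4),\qquad
 X_3\eqdef X_2P_1+X_1P_2.
\]
Then \(X_1X_2=P_1P_2+tC\) and \(\deg X_3\leq3\).  Primes continue to denote
derivatives in \(z\).  Since squares have derivative zero,
\eqref{eq:wronskian} gives
\begin{equation}
\label{eq:three}
        (X_2X_3P_1)'=(X_1X_3P_2)'=(X_1X_2P_1P_2)'=tg^2.
\end{equation}

Let \(Z\) be the smooth projective curve whose function field is the fixed
field of \(\langle(12),(34)\rangle\) in \(\cL_{\bfa+\bfb}\).  It has degree six
over the \(t\)-line.  Its geometric points above a finite value of \(t\)
correspond to the ordered factorizations of \(P_1P_2+tC\) into two monic
quadratics.  By Lemma~\ref{lem:one}(1), it is branched only at the three
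distinct finite values \(t_\alpha\eqdef\varphi_{\bfa+\bfb}(\alpha)\).  Above
\(t_\alpha\) there are two unramified points, at which \(X_1\) or \(X_2\) equals
\((z+\alpha)^2\).  There are also two points of index two, at which \(\alpha\)
is a simple root of both \(X_1\) and \(X_2\).  At these two points the local
extension is that of \(\varphi_{\bfa+\bfb}\) at \(\alpha\), so \(dt\) has a
double zero.  The different thus has degree \(12\), and \(Z\) has genus one.

Let \(p_0\in Z(F)\) be the point with \(t=0\) and \(X_i=P_i\).  Near \(p_0\)
write \(X_i=P_i+\delta_i\) for \(i=1,2\), where \(\delta_i=O(t)\) has degree at
most one in \(z\).  Then
\begin{equation}
\label{eq:p0}
        X_3=\delta_2P_1+\delta_1P_2=tC+\delta_1\delta_2.
\end{equation}
In particular, \(X_3\) is a separable cubic over \(F(Z)\).  Let \(\cL\) be
generated over \(F(Z)\) by the roots of \(X_1,X_2,X_3\).

\begin{proposition}[Regularity of the cover]
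\label{prop:regular}
If \(C\) does not split over \(F\), then \(\cL\) is regular.
\end{proposition}

This is proved in Appendix~\ref{sec:appendix}.

\begin{proposition}
\label{prop:seven}
If \(e=3\), then \(d_2([P_1],[P_2])\leq7\).
\end{proposition}

\begin{proof}
We may assume that \(C\) does not split, so \(\cL\) is regular.  Over \(F(Z)\)
we have \(\hgt(X_1)+\hgt(X_2)=\hgt(P_1P_2+tC)=6\).  The coefficients of \(X_3\)
are constant linear combinations of those of the monic polynomials \(X_1\)
and \(X_2\), so \(\hgt(X_3)\leq6\).  Lemma~\ref{lem:genus} gives
\[
        2\gamma-2\leq24(6+2\cdot6)=432.
\]
Since \(m\geq18\), we have \(\sqrt q\geq512>2\gamma\), and \(\cL\) has a
rational place.

Scale each \(X_i\) so that its coefficients are integral at this place and
not all zero there.  The reductions \(\overline X_i\in F[z]\) are nonzero and
split over \(F\).  Divisibility by \(g\) in~\eqref{eq:three} survives scaling
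and reduction, so
\[
 [P_1]=[\overline X_2\overline X_3],\qquad
 [P_2]=[\overline X_1\overline X_3].
\]
The three reductions have at most \(2+2+3=7\) roots in all.
\end{proof}

\section{The lower bounds}
\label{sec:lower}

In this section we drop the standing hypotheses.

\begin{proof}[Proof of Theorem~\ref{thm:all-codes}]
Suppose that \(R_2(\cC)\leq6\), and choose \(\bfv_1,\bfv_2\in\F_2^n\)
independently and uniformly.  There are sets \(E_1,E_2\) with
\(|E_1\cup E_2|\leq6\) such that flipping \(\bfv_i\) on \(E_i\) gives a
codeword.  Any fixed pair \((E_1,E_2)\) does this with probability at most
\(q^{-6}\).  We distinguish three cases.

There are at most \(\sum_{i\leq5}3^i\binom ni\leq3q^5\) pairs with
\(|E_1\cup E_2|\leq5\).  They contribute probability at most \(3/q\).

If \(|E_1|\leq2\) or \(|E_2|\leq2\), then \(\bfv_1\) or \(\bfv_2\) is within
distance two of \(\cC\).  A ball of radius two has at most \(q^2\) words, so
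this has probability at most \(2/q\).

A fixed six-element set is the union of \(3^6=729\) pairs.  Of these,
\(1+12+60=73\) have \(|E_1|\leq2\), and another \(73\) have \(|E_2|\leq2\).  The
remaining pairs contribute at most \(583\binom n6q^{-6}\leq583/720\).

Hence \(1\leq583/720+5/q\), which is false for \(q\geq32\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all-goppa}]
Let \(\Lambda_g\) be the image of the homomorphism
\(\sigma\mapsto\sigma'/\sigma\) on the unit group of \(F[z]/(g^2)\).  Its kernel
consists of the squares of the polynomials of degree less than \(e\) that are
prime to \(g\).  Hence
\[
 |\Lambda_g|=\frac{|(F[z]/(g^2))^*|}{|(F[z]/(g))^*|}=q^e.
\]
All columns lie in \(\Lambda_g\), so by hypothesis \(\Lambda_g\) is the syndrome
space.  As in~\cite{EZ}, we use the identity
\(2|E_1\cup E_2|=|E_1|+|E_2|+|E_1\mathbin\triangle E_2|\), which gives
\begin{equation}
\label{eq:half}
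        2d_2(\bfa,\bfb)\geq\ell(\bfa)+\ell(\bfb)+\ell(\bfa+\bfb).
\end{equation}

Let \(P\in F[z]\) be squarefree and prime to \(g\), with a root outside \(L\).
If \(E\subseteq L\) represents \(P'/P\), then \(P\prod_{x\in E}(z+x)\) is a
nonsquare whose derivative is divisible by \(g^2\).  Therefore
\[
        \ell(P'/P)\geq2e+1-\deg P.
\]
Since \(q\geq|L|\geq em\), we have \(q\geq\max\{e,16\}\).  Among the
\(q(q-1)/2\) monic irreducible quadratics there are thus two, \(P_1\) and
\(P_2\), that do not divide \(g\).  The syndromes of \(P_1,P_2,P_1P_2\) add up to
zero, and their coset weights add up to at least \(6e-5\).
By~\eqref{eq:half}, the radius is at least \(3e-2\).

Now let \(x\in F\setminus L\).  If \(g(x)\neq0\), the polynomials
\(z+x,P_1,(z+x)P_1\) give a sum of coset weights at least \(6e-3\).  If
\(g(x)=0\), we use the supercode argument known for BCH codes~\cite{XYZ,YS}.
Put \(g_1\eqdef g/(z+x)\).  The reduction map \(\Lambda_g\to\Lambda_{g_1}\) has
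a kernel of size at least \(q\), which contains a plane.  A set representing a
nonzero element of the kernel is a nonzero word of \(\Gamma(L,g_1^2)\), so it
has at least \(2e-1\) elements.  The sum is again at least \(6e-3\).  In both
cases~\eqref{eq:half} gives the bound \(3e-1\).
\end{proof}

\section{Proof of the main theorem and outlook}
\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:one}(3), the columns span \(F[z]/(g)\), so the redundancy is
\(em\).  Theorem~\ref{thm:all-goppa} then gives \(R_2(\Gamma(g))\geq3e-2\).
Proposition~\ref{prop:core} rules out the first case of
Lemma~\ref{lem:reduction}, and Propositions~\ref{prop:four}
and~\ref{prop:seven} rule out the second.  Hence every plane lies in the span
of \(3e-2\) columns.
\end{proof}

For three errors and \(m\geq18\), the three theorems also identify the optimal
Goppa codes.  If \(\deg g=3\) and \(\Gamma(L,g^2)\) has redundancy \(3m\), then
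its second radius is seven exactly when \(L=\F_{2^m}\), a condition that forces
\(g\) to be irreducible.

Several questions remain.  We have not treated \(m\leq17\), where a computation
like that of~\cite{EZ} may be feasible.  We do not know whether a
triple-error-correcting code with redundancy \(3m\) and length exactly
\(2^m-1\) can have second radius seven.  For \(e\geq4\), we have shown that
\(3e-2\) is optimal only among the Goppa codes of
Theorem~\ref{thm:all-goppa}, and other codes with the same parameters might do
better.

\appendix

\section{Ramification details for three errors}
\label{sec:appendix}

We keep the notation of Section~\ref{sec:three} and let \(\chi_i\) be the sign
character of \(X_i\) over \(F(Z)\).  If a character \(\chi\) is unramified at a
place \(p\), then \(\chi(p)\in\F_2\) denotes its value on Frobenius.  Thus
\(\chi_0(p)=1\) at every place of odd degree.  If a scalar multiple of \(X_i\)
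reduces at \(p\) to a squarefree binary form, then \(\chi_i\) is unramified at
\(p\), and \(\chi_i(p)\) is the parity of Frobenius on the roots of that form.

The first lemma shows that a constant extension would force a relation among
the \(\chi_i\), together with the condition
\begin{equation}
\label{eq:special}
 a_1=a_2,\qquad\text{or}\qquad
 a_1\neq a_2\ \text{ and }\ (P_1+P_2)\mid C.
\end{equation}
The next two lemmas show that, under this condition, \(\chi_3\) has too much
ramification for the relation to hold.

\begin{lemma}[The sign relation]
\label{lem:relation}
Suppose that \(\cL\) is not regular.  Then~\eqref{eq:special} holds, and
\begin{equation}
\label{eq:relation}
        \chi_3=\chi_0+\varepsilon_1\chi_1+\varepsilon_2\chi_2
\end{equation}
for some \(\varepsilon_1,\varepsilon_2\in\F_2\).  If \(a_1=a_2\), then
\(m\equiv1+\varepsilon_1+\varepsilon_2\pmod2\).
\end{lemma}

\begin{proof}
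Let \(u_i,\bar u_i\in\F_{q^2}\) be the roots of \(P_i\).  At the point of \(Z\)
above \(t=0\) with \(X_1=(z+u_1)(z+u_2)\), we have
\[
        X_3=(\bar u_1+u_2)^2(z+u_1)(z+\bar u_2).
\]
As a cubic form, this has the distinct roots \(u_1,\bar u_2,\infty\).  By
Hensel's lemma, \(\cL\) has a place with residue field \(\F_{q^2}\).  Its
constant field is therefore \(\F_{q^2}\).

The field \(\cL\) is the splitting field of \(X_3\) over the regular field
\(\cL_{\bfa+\bfb}\).  The only nontrivial \(\F_2\)-valued character that a
subgroup of \(S_3\) can have is the sign.  So \(\chi_3+\chi_0\) becomes trivial
over \(\cL_{\bfa+\bfb}\), which is the extension of \(F(Z)\) defined by \(\chi_1\)
and \(\chi_2\).  This proves~\eqref{eq:relation}.

Let \(p_1\in Z(F)\) be the point with \(t=0\), \(X_1=P_2\), and \(X_2=P_1\).  Then
\(\chi_1(p_1)=\chi_2(p_1)=1\).  By~\eqref{eq:relation}, \(\chi_3\) is unramified
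at \(p_1\), with value \(1+\varepsilon_1+\varepsilon_2\).  Near \(p_1\) we have
\(X_1=P_2+\delta_2\) and \(X_2=P_1+\delta_1\), with the same series \(\delta_i\) as
in~\eqref{eq:p0}.  Putting \(D\eqdef P_1+P_2\), we obtain
\[
        X_3=D^2+(\delta_1+\delta_2)D+tC+\delta_1\delta_2.
\]
Suppose that \(a_1\neq a_2\), and let \(y\) be the root of \(D\).  It is a double
root of \(X_3\) at \(p_1\), and \(X_3(y)=tC(y)+O(t^2)\).  If \(C(y)\neq0\), the
corresponding quadratic factor is Eisenstein in \(z+y\), and \(\chi_3\) ramifies.
Hence \(C(y)=0\).

If \(a_1=a_2\), then \(D\) is a nonzero constant and the leading coefficient of
\(X_3\) is \(t\).  The reciprocal polynomial of \(X_3\) is thus an Eisenstein
cubic over \(F((t))\).  A tame totally ramified cubic extension is generated by a
cube root of a uniformizer, so its Galois closure is obtained by adjoining the
cube roots of unity.  Therefore \(\chi_3(p_1)\equiv m\pmod2\).
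\end{proof}

Fix a root \(\alpha\) of \(g\), and define a function on \(Z\) over \(\F_{q^3}\) by
\[
 \rho\eqdef\frac{X_1(\alpha)P_2(\alpha)}{X_2(\alpha)P_1(\alpha)},
 \qquad\text{so that}\qquad
 X_3(\alpha)=X_2(\alpha)P_1(\alpha)(1+\rho).
\]

\begin{lemma}[Four simple zeros]
\label{lem:zeros}
If~\eqref{eq:special} holds, then \(1+\rho\) has four distinct zeros, all simple.
They lie above finite values of \(t\), and any of them above \(t_\alpha\) is a
point of index two.
\end{lemma}

\begin{proof}
We have \(X_1(\alpha)X_2(\alpha)=C(\alpha)(t+t_\alpha)\).  At each of the six
points above \(t=\infty\), one root \(x_j\) has a simple pole and the others tend
to the roots of \(C\).  So \(\rho\) has three simple zeros and three simple poles
there.  It has a simple zero and a simple pole at the two unramified points
above \(t_\alpha\).  At the two ramified ones, \(X_1(\alpha)\) and \(X_2(\alpha)\)
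both vanish to order one.  There are no other zeros or poles, so \(\rho\) has
degree four.  In characteristic two,
\[
 \frac{d\rho}{\rho}
 =\frac{d(X_1(\alpha)X_2(\alpha))}{X_1(\alpha)X_2(\alpha)}
 =\frac{dt}{t+t_\alpha}.
\]
A multiple zero of \(1+\rho\) must therefore be a ramified point above \(t_\mu\),
for a root \(\mu\neq\alpha\) of \(g\).  We show that \(\rho\neq1\) at such a point.

Let \(\nu\) be the third root of \(g\).  At the point in question write
\[
 X_1=(z+\mu)(z+\beta_2),\qquad X_2=(z+\mu)(z+\beta_1),\qquad
 U_i\eqdef(z+\beta_i)P_i.
\]
By~\eqref{eq:three}, \((U_1U_2)'=t_\mu(z+\alpha)^2(z+\nu)^2\), where
\(t_\mu\neq0\).  Suppose that \(\rho=1\), that is,
\(U_1(\alpha)=U_2(\alpha)\neq0\).  Then \(U_1'(\alpha)=U_2'(\alpha)\).  Since
\(U_i'=z^2+b_i+a_i\beta_i\), it follows that \(U_1'=U_2'\).  Hence \(U_1+U_2\) is a
scalar multiple of \((z+\alpha)^2\).  Comparing with \((U_1U_2)'=U_1'(U_1+U_2)\)
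gives \(U_i'=(z+\nu)^2\), that is, \(\beta_i=(\nu^2+b_i)/a_i\).  The equation
\(U_1(\alpha)=U_2(\alpha)\) now becomes
\begin{equation}
\label{eq:bilinear}
 \sum_{i=1}^2
 \Bigl(a_i\alpha^2+\frac{(\alpha^2+b_i)(\nu^2+b_i)}{a_i}\Bigr)=0.
\end{equation}

If \(a_1=a_2\), then \(b_1\neq b_2\), and~\eqref{eq:bilinear} gives
\((\alpha+\nu)^2=b_1+b_2\).  Thus \(\alpha+\nu\in F\), and so \(\mu\in F\), contrary
to the irreducibility of \(g\).

In the other case of~\eqref{eq:special}, make an affine change of \(z\) over \(F\)
and rescale the polynomials to be monic.  This preserves~\eqref{eq:wronskian}
and the function \(\rho\), and it lets us assume that \(b_1=b_2=1\) and \(C(0)=0\).
Then~\eqref{eq:bilinear} says that \((\alpha+1)(\nu+1)=k\alpha\), where
\(k^2=a_1a_2\).  So the \(F\)-rational M\"obius map
\[
        z\longmapsto1+\frac{kz}{z+1}
\]
sends \(\alpha\) to its conjugate \(\nu\).  It therefore permutes the roots of \(g\)
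cyclically and has order three.  It also sends
\(0\mapsto1\mapsto\infty\mapsto1+k\), so \(k=1\).  The roots of \(g\) are then
\(\alpha\), \(1/(\alpha+1)\), and \((\alpha+1)/\alpha\), whence \(g(0)=1\).  On the
other hand, \eqref{eq:wronskian} reads
\[
        g^2=(a_1+a_2)(z^2+1)C+P_1P_2\,(z^2+C'(0)).
\]
Setting \(z=0\) gives \(C'(0)=1\).  Setting \(z=1\) then gives \(g(1)=0\), again
contrary to irreducibility.
\end{proof}

\begin{lemma}[Ramification of the third sign character]
\label{lem:ramified}
If~\eqref{eq:special} holds, then \(\chi_3\) is ramified at three or more geometric
points of \(Z\).  If it is ramified at fewer than six, then \(Z\) has a place \(p\)
of degree three at which all \(\chi_i\) are unramified and
\[
        \chi_1(p)=\chi_2(p)=0,\qquad\chi_3(p)\equiv m\pmod2.
\]
\end{lemma}

\begin{proof}
Fix \(\alpha\).  One zero of \(1+\rho\) is \(p_0\).  Let \(p\) be one of the other
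three.  The polynomial \(X_3\) does not vanish identically at \(p\), because
\(X_2P_1=X_1P_2\) forces \(X_1=P_1\) and \(X_2=P_2\).

Suppose first that \(p\) does not lie above \(t_\alpha\).  Then \(X_2(\alpha)\) is a
unit at \(p\), and \(X_3(\alpha)\) is a uniformizer.  By~\eqref{eq:three},
\(X_3'(\alpha)\) also vanishes at \(p\).  So \(\alpha\) is a double or triple root of
\(X_3\) at \(p\).  If it is a double root, the corresponding quadratic factor is
Eisenstein, and \(\chi_3\) ramifies at \(p\).

The triple root occurs for at most one such \(p\).  Indeed, put
\(H\eqdef(z+\alpha)P_1\).  If \(X_3\) is a nonzero multiple of \((z+\alpha)^3\),
then~\eqref{eq:three} and a comparison of leading coefficients give
\((X_2H)'=g^2/(z+\alpha)^2\).  If \(X_2\) and \(\widetilde X_2\) both satisfy this,
then \((X_2+\widetilde X_2)H\) is a square.  As \(H\) is a squarefree cubic and
\(\deg(X_2+\widetilde X_2)\leq1\), we get \(X_2=\widetilde X_2\).  Finally, \(X_2\)
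determines \(t\) and \(X_1\), and hence \(p\).

Suppose next that \(p\) lies above \(t_\alpha\).  Translate \(z\) so that
\(\alpha=0\).  At either ramified point above \(t_\alpha\), number the roots so that
\(x_1\) and \(x_3\) vanish.  Both are uniformizers; put \(\tau\eqdef x_1\).  The
other two roots are power series in \(t+t_\alpha\), so
\[
        U_1\eqdef(z+x_4)P_1,\qquad U_2\eqdef(z+x_2)P_2
\]
have constant coefficients modulo \(\tau^2\).  Evaluating~\eqref{eq:three} at
\(z=0\) gives
\begin{equation}
\label{eq:close}
        (x_1+x_3)\,U_1(0)U_2(0)=x_1x_3\,(U_1U_2)'(0).
\end{equation}
Thus \(x_3=\tau+O(\tau^2)\), and the value of \(\rho\) at the point is that of
\(x_2P_2(0)/(x_4P_1(0))\).  Passing to the other ramified point exchanges the
values of \(x_2\) and \(x_4\), which are distinct and nonzero.  Hence at most one of
the two points is a zero of \(1+\rho\).  It follows that \(p\) is defined over
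\(\F_{q^3}\), and it has degree three because \(t_\alpha\notin F\).  At \(p\), each
of \(X_1,X_2\) has the simple root \(0\), so \(\chi_1(p)=\chi_2(p)=0\).

Let \(u\neq0\) be the common value of \(U_1(0)\) and \(U_2(0)\) at \(p\), and let
\(\kappa\) be the value of \((U_1+U_2)'(0)\).  At \(p\) we have
\((U_1U_2)'=t_\alpha g^2/z^2\), so \(u\kappa\neq0\).  By~\eqref{eq:close},
\((x_1+x_3)u=\kappa\tau^2+O(\tau^3)\).  Substituting \(z=\tau T\) in
\(X_3=(z+\tau)(U_1+U_2)+(x_1+x_3)U_1\) yields
\[
        X_3(\tau T)=\kappa\tau^2(T^2+T+1)+O(\tau^3).
\]
By Hensel's lemma, the splitting field of \(X_3\) over \(\F_{q^3}((\tau))\) is that
of \(T^2+T+1\).  Hence \(\chi_3\) is unramified at \(p\), and
\(\chi_3(p)\equiv3m\equiv m\pmod2\).

For each \(\alpha\) we have found at least one ramified point of \(\chi_3\) at which
\(\alpha\) is a double root of \(X_3\).  There are at least two unless a place as in
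the statement exists.  A nonzero cubic has at most one multiple root, so the
three roots of \(g\) give distinct points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Suppose that \(\cL\) is not regular.  Then Lemmas~\ref{lem:relation}
and~\ref{lem:ramified} both apply.

First let \(C=(z+c)C_2\), with \(c\in F\) and \(C_2\) irreducible.  There is a
rational point of \(Z\) above \(t=\infty\) at which the roots of \(X_1\) tend to
\(c\) and \(\infty\).  After scaling, \(X_1,X_2,X_3\) reduce there to
\[
        z+c,\qquad C_2,\qquad(z+c)P_2.
\]
The three characters take the values \(0,1,1\), so~\eqref{eq:relation} gives
\(\varepsilon_2=0\).  Exchanging the roles of \(X_1\) and \(X_2\) gives
\(\varepsilon_1=0\).  Thus \(\chi_3=\chi_0\) is unramified everywhere, contrary to
Lemma~\ref{lem:ramified}.

Now let \(C\) be irreducible.  Then \(a_1=a_2\) by~\eqref{eq:special}.
By~\eqref{eq:p0}, the characters take the values \(1,1,0\) at \(p_0\), so
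\(\varepsilon_1+\varepsilon_2=1\).  Lemma~\ref{lem:relation} shows that \(m\) is
even.  Moreover \(\chi_3=\chi_0+\chi_i\) for some \(i\in\{1,2\}\), and this character
can ramify only at the three points where \(X_i\) is a square.  So
Lemma~\ref{lem:ramified} provides a place \(p\) of degree three with
\(\chi_1(p)=\chi_2(p)=\chi_3(p)=0\).  Since \(\chi_0(p)=1\), this
contradicts~\eqref{eq:relation}.
\end{proof}

\end{document}
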